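# BACKWARD ERRORS, CONDITION NUMBERS AND THE COMPLEXITY OF LINEARLY CONSTRAINED CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex minimization problems, and more generally maximal monotone inclusions, under a linear constraint in Hilbert spaces. A step consists of one proximal call and one product each with the constraint operator and its adjoint. Suppose that the domain is bounded, a multiplier exists and the data are normalized. Then $O(\rho^{-1}\log(2\rho/\eta))$ steps give the exact solution of a problem whose right-hand side is moved by at most $\rho\le1$ and whose objective is tilted by at most $\eta\le\rho$. No conditioning is assumed, and the bound is optimal.

As a consequence, on any domain, complexity is controlled by sensitivity at the given problem alone. If multipliers are bounded, and small perturbations $r$ of the constraint and $p$ of the objective move the solutions by at most $\kappa\|r\|^\alpha+\|p\|^\beta$, then accuracy $\varepsilon$ takes $O(\kappa^{1/\alpha}\varepsilon^{1-1/\alpha}\log(1/\varepsilon))$ steps for $\alpha<1$, and $O(\kappa\log^2(1/\varepsilon))$ steps for $\alpha=1$. The first bound is optimal if $1/\beta>1/\alpha-1$. The second is optimal for monotone problems, and optimal within a factor $\log\kappa$ for convex ones. Optimality refers to deterministic methods in infinite dimensions.

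**Key words.** Condition numbers, backward error, oracle complexity, primal-dual methods, linear-quadratic optimization.

**AMS subject classifications.** 49K40, 90C25, 90C31, 90C60.

## 1. Introduction.

Consider the problem of minimizing a convex function $f$ subject to $Sx=b$, with solution $x^*$. Let $m(r,p)$ minimize

$$x\to f(x)-\langle p,x\rangle\quad\text{subject to}\quad Sx=b+r .$$

The condition number of the problem is

$$\operatorname{cond}=\limsup_{(r,p)\to(0,0)}\frac{\|m(r,p)-x^*\|}{\|r\|+\|p\|}.$$

For coercive quadratic $f$, Zolezzi [23] computed this number and compared it with the reciprocal of the distance to ill-conditioning. As in Renegar's work [18], a main motivation is that such quantities should measure computational complexity. For linear systems they do, see [8, 15]. For constrained optimization the link is less clear. The condition number ignores the multipliers, it says nothing about the conditioning of nearby problems, and it is often infinite.

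The known complexity bounds mostly use other quantities. Without regularity, first-order methods converge at the rate $1/k$, and this is sharp [6, 17]. The linear rates in [2, 11, 20] rest on error bounds for the whole primal-dual system. See [12] for Hölder error bounds and [22] for bounds based on primal-dual level sets. For smooth strongly convex $f$, the optimal number of products with $S$ is found in [21] in terms of the separate condition numbers of $f$ and $S$. Closest to our point of view is [7], which treats linear programs. There the dependence on the costs is made logarithmic by fixing variables, with a cubic dependence on a global condition measure of the matrix.

Our aim is to determine the complexity from the behavior of $m$ at the single point $(0,0)$. We follow the classical scheme of numerical analysis, in which the error is bounded by the condition number times the backward error. Thus we first ask how hard it is to solve some nearby problem exactly, with $\|r\|\le\rho$ and $\|p\|\le\eta\le\rho$.

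For normalized data on a bounded domain, anchored methods [13] give a bound of order $1/\eta$. Regularizing $f$ and making the dual gradient small, as in [16], leads to about $(\rho\eta)^{-1/2}$. We prove that, for small $\rho$ and $\eta/\rho$, the answer is of order

$$\rho^{-1}\log(\rho/\eta).$$

So, at a fixed tolerance in the constraint, the backward error in the objective decays geometrically, with no regularity assumption. It follows that sensitivity to $p$ enters the complexity only through a logarithm. This yields the upper bounds stated in the abstract, without smoothness, strong convexity or stability of the multipliers.

The method is the primal-dual iteration of [6] with two changes: the ratio of the step sizes grows geometrically, and the primal variable alone is pulled towards a fixed center at the same rate. Step ratios are also varied in [6], under strong convexity, and adaptively in [1]. Geometric refinement of the objective recalls cost scaling for network flows [9]. Our analysis rests on one indefinite quantity which decreases along the iteration. It is a variant of the energy of inertial methods [5]; their relation to primal-dual methods is explained in [14].

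Section 2 fixes the setting. The backward error theorem is proved in section 3. In section 4 we deduce complexity bounds from conditioning, and apply them to the linear-quadratic problems of [23]. Section 5 contains the lower bounds. In section 6 we show that for semialgebraic problems with a unique solution and a constraint qualification, no assumption about tilts is needed.

## 2. Notations and basic notions.

Let $E,F$ be real Hilbert spaces, $M$ a maximal monotone operator on $E$, $b\in F$, and $S:E\to F$ a bounded linear operator. By rescaling the constraint we assume throughout that $\|S\|\le1$. We say that $(x,u)$ *solves* $P(r,p)$ if

$$p+S^*u\in M(x),\qquad Sx=b+r. \tag{1}$$

Then $u$ is a *multiplier* of $x$. The set of all such $x$ is denoted by $m(r,p)$, and the given problem is $P=P(0,0)$.

We call $P$ *convex* if $M=\partial f$ with $f$ proper, convex and lower semicontinuous. Then (1) is the optimality system of the problem in section 1. Inequality and conic constraints can be included in $f$ through slack variables.

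An algorithm knows $b$ and may evaluate $S$, $S^*$ and

$$J_s=(I+sM)^{-1},$$

with any $s>0$. For convex problems, $J_s$ is the proximal map of $sf$. The algorithm takes $k$ *steps* if it makes at most $k$ calls of each kind. Arithmetic is exact, and the bounds appearing in the assumptions of each result are given to the algorithm. We denote by $C,c$ positive absolute constants, unless otherwise stated.

Let $\omega,\psi:[0,\infty)\to[0,\infty]$ be nondecreasing and tend to $0$ at $0$. We call them *moduli* of $P$ if $m(0,0)\ne\emptyset$ and

I) $\operatorname{dist}(x^*,m(r,0))\le\omega(\|r\|)$ whenever $x^*\in m(0,0)$ and $b+r\in S(\operatorname{dom}M)$;

II) $\operatorname{dist}(x,m(0,0))\le\omega(\|r\|)+\psi(\|p\|)$ whenever $x\in m(r,p)$.

Since the value $+\infty$ is allowed, these conditions may be purely local. They never compare two perturbed problems with each other.

As in [23], $P$ is *well-conditioned* if $m(r,p)$ is a single point for all small $r,p$, and $\operatorname{cond}P<\infty$. In that case, for every $\kappa>\operatorname{cond}P$, there are moduli with $\omega(t)=\psi(t)=\kappa t$ for small $t$.

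For $\kappa\ge2$ and $\alpha,\beta\in(0,1]$, let $\mathcal K(\kappa,\alpha,\beta)$ be the class of problems such that:

- some $x^*\in m(0,0)$ has norm at most $1$;
- every $x^*\in m(0,0)$ has a multiplier of norm at most $1$;
- $\omega(t)=\kappa t^\alpha$ and $\psi(t)=t^\beta$ for $t\le1$, extended by $+\infty$, are moduli.

We shall use the following result on Halpern's iteration [13].

**THEOREM 1.** *Let $\Phi$ be a nonexpansive map of a Hilbert space with a fixed point $z^*$, and let $z_{j+1}=(z_0+(j+1)\Phi z_j)/(j+2)$. Then*

$$\|z_j-\Phi z_j\|\le \frac{2\|z_0-z^*\|}{j+1}.$$

## 3. A backward error theorem.

Fix a center $\bar x\in E$, numbers $\lambda>1$ and $s_1>0$, and put $s_{k+1}=\lambda s_k$. Given $x_0,x_1,u_1$, define for $k\ge1$

$$
\begin{aligned}
u_{k+1}&=u_k-\frac{S(2x_k-x_{k-1})-b}{s_{k+1}},\\
x_{k+1}&=J_{s_{k+1}}\Big(\bar x+\frac{x_k-\bar x}{\lambda}+s_{k+1}S^*u_{k+1}\Big).
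\end{aligned}\tag{2}
$$

Write

$$r_k=Sx_k-b,\qquad p_k=-\frac{x_k-x_{k-1}+(\lambda-1)(x_k-\bar x)}{\lambda s_k}. \tag{3}$$

By the definition of $J_s$, the pair $(x_k,u_k)$ solves $P(r_k,p_k)$ for every $k\ge2$.

**LEMMA 2.** *Suppose that $(x_1,u_1)$ solves $P(r_1,p_1)$, and let $\theta^2=(\lambda-1)^2/\lambda$. Then*

$$H_k=\|x_k-x_{k-1}\|^2+\|r_k\|^2-\theta^2\|x_k-\bar x\|^2,\qquad k\ge1,$$

*is nonincreasing.*

*Proof.* By translation let $\bar x=0$. Put $d=x_{k+1}-x_k$ and $d'=x_k-x_{k-1}$. From (2) and (3),

$$s_{k+1}(p_{k+1}-p_k)=(\lambda+\lambda^{-1})x_k-x_{k+1}-x_{k-1}=\theta^2x_k-(d-d'),$$

$$s_{k+1}(u_{k+1}-u_k)=-(r_k+Sd').$$

Monotonicity of $M$ at $x_k$ and $x_{k+1}$ therefore gives

$$\langle d-d',d\rangle+\langle r_k+Sd',Sd\rangle-\theta^2\langle x_k,d\rangle\le0. \tag{4}$$

We have

$$
\begin{aligned}
2\langle d-d',d\rangle&=\|d\|^2-\|d'\|^2+\|d-d'\|^2,\\
2\langle r_k+Sd',Sd\rangle&=\|r_{k+1}\|^2-\|r_k\|^2+\|Sd'\|^2-\|S(d-d')\|^2,\\
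-2\langle x_k,d\rangle&=\|x_k\|^2-\|x_{k+1}\|^2+\|d\|^2 .
\end{aligned}
$$

Since $\|S\|\le1$, twice the left side of (4) is at least $H_{k+1}-H_k$. ∎

We need a starting point with $H_1$ small. Let $\bar x,\bar u$ and $X,U>0$ be given, and assume that

$$P\text{ has a solution }(x^*,u^*)\text{ with }\|x^*-\bar x\|\le X,\quad \|u^*-\bar u\|\le U. \tag{5}$$

The next lemma is standard. It combines theorem 1 with the proximal interpretation of the primal-dual iteration from [10].

**LEMMA 3.** *Assume (5) and let $N\ge1$ be an integer. In $10N$ steps one can compute $r_1,p_1$ and a solution $(x_1,u_1)$ of $P(r_1,p_1)$ with*

$$\|r_1\|\le X/N,\qquad \|p_1\|\le U/N,\qquad \|x_1-\bar x\|\le(1+\sqrt6)X .$$

*Proof.* Let $\tau=X/(2U)$, $\sigma=U/(2X)$, and define $\Phi(x,u)=(x^+,u^+)$ by

$$x^+=J_\tau(x+\tau S^*u),\qquad u^+=u-\sigma\,(S(2x^+-x)-b).$$

Consider the monotone operator $T(x,u)=(M(x)-S^*u,\ Sx-b)$ and

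$$R=\begin{pmatrix}\tau^{-1}I&S^*\\ S&\sigma^{-1}I\end{pmatrix},\qquad D=\begin{pmatrix}(U/X)I&0\\0&(X/U)I\end{pmatrix}.$$

Then $D\le R\le3D$ and $R(z-\Phi z)\in T(\Phi z)$. Hence $\Phi$ is nonexpansive in the norm $\|z\|_R=\langle Rz,z\rangle^{1/2}$. It fixes $z^*=(x^*,u^*)$.

Apply theorem 1 with $z_0=(\bar x,\bar u)$ and $j=9N-1$. Put $(x_1,u_1)=\Phi z_j$ and $(p_1,r_1)=R(z_j-\Phi z_j)$. Since $\|z_0-z^*\|_R^2\le6XU$,

$$\frac XU\|p_1\|^2+\frac UX\|r_1\|^2\le3\|z_j-\Phi z_j\|_R^2\le\frac{72\,XU}{81N^2}.$$

Finally $\|\Phi z_j-z^*\|_R\le\|z_0-z^*\|_R$ by induction on $j$, so that $\|x_1-x^*\|\le\sqrt6X$. ∎

**THEOREM 4.** *Assume (5) and let $N,n\ge1$ be integers. In $(n+10)N$ steps one can compute a pair $(x,u)$ which solves a problem $P(r,p)$ with*

$$\|r\|\le\frac LN,\qquad\|p\|\le2^{1-n}\,\frac UX\,\frac LN,\qquad\text{where } L=5X+\|x-\bar x\|.$$

*Proof.* Take $x_1,u_1,p_1$ from lemma 3. Let $\lambda=1+1/N$, $s_1=X/(\lambda U)$ and

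$$x_0=x_1+(x_1-\bar x)/N+\lambda s_1p_1 .$$

Then (3) holds for $k=1$, and

$$H_1\le\big((2+\sqrt6)^2+1\big)X^2/N^2\le25X^2/N^2.$$

Run (2) up to $k=nN+1$, and let $(x,u)=(x_k,u_k)$. Since $\theta\le1/N$, lemma 2 gives

$$\|x_k-x_{k-1}\|^2+\|r_k\|^2\le L^2/N^2 .$$

The numerator of $p_k$ in (3) thus has norm at most $2L/N$. The denominator is $\lambda^{nN}X/U\ge2^nX/U$. ∎

Write

$$\mathcal N(X,U,\rho,\eta)=\frac X\rho\Big(1+\log^+\frac{U\rho}{X\eta}\Big).$$

**COROLLARY 5.** *Assume (5), and let $\operatorname{dom}M$ lie in the ball of center $\bar x$ and radius $X$. For $0<\rho\le X$ and $\eta>0$, a solution of some $P(r,p)$ with $\|r\|\le\rho$, $\|p\|\le\eta$ can be computed in $C\mathcal N(X,U,\rho,\eta)$ steps.*

*Proof.* Here $L\le6X$. Take $N=\lceil6X/\rho\rceil$ and $n=1+\lceil\log_2^+(U\rho/(X\eta))\rceil$. ∎

## 4. Condition numbers and complexity.

First we replace boundedness of the domain by condition I). To this end we confine a copy of the variable to a ball, and show that the ball exerts almost no force at the end.

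**LEMMA 6.** *Assume (5) and I). Let $\eta>0$, $0<\rho\le X/4$ and $\omega(\rho)\le X/4$. Then a solution of some $P(r,p)$ with $\|r\|\le\rho$, $\|p\|\le\eta$ can be computed in $C\mathcal N(X,U,\rho,\eta)$ steps.*

*Proof.* Let $B$ be the closed ball of center $\bar x$ and radius $2X$, with normal cone $N_B$. Consider on $E\times E$ the problem with data

$$\tilde M(x,y)=M(x)\times N_B(y),\qquad\tilde S(x,y)=\tfrac12(Sx,\ x-y),\qquad\tilde b=\tfrac12(b,0).$$

We have $\|\tilde S\|\le1$, and one step for this problem costs one step for $P$. It has the solution $(x^*,x^*)$ with multiplier $(2u^*,0)$. So (5) holds with centers $(\bar x,\bar x)$, $(2\bar u,0)$ and radii $2X$, $2U$.

Apply theorem 4 with

$$N=\lceil32X/\rho\rceil,\qquad n=5+\lceil\log_2^+(U\rho/(X\eta))\rceil.$$

Denote the resulting point by $(x,y)$, its multiplier by $(2u,2w)$, and the tilt by $(p',p'')$. Since $y\in B$,

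$$L\le14X+\|x-y\|\le14X+2L/N,$$

hence $L\le16X$. With $r=Sx-b$ we obtain

$$\|r\|\le\rho,\qquad\|x-y\|\le\rho,\qquad\|p'+p''\|\le2^{1-n}U\rho/X\le\eta/16 .$$

Moreover $p'+S^*u+w\in M(x)$ and $\nu:=p''-w\in N_B(y)$. Thus $(x,u)$ solves $P(r,p)$ with $p=p'+p''-\nu$.

It remains to bound $\nu$. By I) there is $x'\in m(r,0)$ with $\|x'-\bar x\|\le3X/2$. Since $Sx=Sx'$, monotonicity gives $\langle p,x-x'\rangle\ge0$. Also $\langle\nu,y-\bar x\rangle=2X\|\nu\|$ and $\|x-x'\|\le15X/4$. Therefore

$$\Big(2X-\frac X4-\frac{3X}2\Big)\|\nu\|\le\langle\nu,x-x'\rangle\le\langle p'+p'',x-x'\rangle\le\frac{15X}4\|p'+p''\| .$$

So $\|\nu\|\le15\|p'+p''\|$, and $\|p\|\le\eta$. ∎

**THEOREM 7.** *Let $P$ have moduli $\omega,\psi$. Suppose that some point of $m(0,0)$ has norm at most $X_0$, and that each one has a multiplier of norm at most $U$. Put $X_j=2^{-j}X_0$, and choose $\rho_j,\eta_j>0$ with*

$$\rho_j\le X_j/4,\qquad\omega(\rho_j)\le X_j/4,\qquad\psi(\eta_j)\le X_j/5 .$$

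*Then, for every $k$, a point within distance $X_k$ of $m(0,0)$ can be computed in*

$$C\sum_{j<k}\mathcal N(X_j,U,\rho_j,\eta_j) \tag{6}$$

*steps.*

*Proof.* Start from $\bar x=0$. If some point of $m(0,0)$ is within $X_j$ of $\bar x$, apply lemma 6 with $\bar u=0$. By II), the output $x$ satisfies

$$\operatorname{dist}(x,m(0,0))\le X_j/4+X_j/5<X_{j+1}.$$

Take $x$ as the next center. ∎

**COROLLARY 8.** *On $\mathcal K(\kappa,\alpha,\beta)$, a point within distance $\varepsilon\le1/2$ of $m(0,0)$ can be computed in*

$$C'\kappa^{1/\alpha}\varepsilon^{1-1/\alpha}\log(1/\varepsilon)\ \text{ steps if }\alpha<1,\qquad C'\kappa\log^2(1/\varepsilon)\ \text{ steps if }\alpha=1,$$

*where $C'$ depends only on $\alpha,\beta$. For any well-conditioned $P$ and any $\kappa>\max\{1,\operatorname{cond}P\}$, the method of theorem 7 needs at most $C\kappa\log^2(1/\varepsilon)$ steps for all sufficiently small $\varepsilon$.*

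*Proof.* Take $X_0=U=1$, $\rho_j=(X_j/(4\kappa))^{1/\alpha}$ and $\eta_j=(X_j/5)^{1/\beta}$. The $j$-th term of (6) is at most

$$C(4\kappa)^{1/\alpha}\,2^{j(1/\alpha-1)}(j+1)/\beta.$$

Sum over $j<\lceil\log_2(1/\varepsilon)\rceil$. In the well-conditioned case, for all large $j$ we may take $\rho_j=\eta_j=X_j/(5\kappa)$, and the $j$-th term is eventually at most $C\kappa j$. ∎

Now let $(A,S)$ be a well-conditioned linear-quadratic problem in the sense of [23], in Hilbert spaces, and let $M(x)=Ax-a$ with $a\in E$. Then

$$m(r,p)=x^*+Qr+Gp,\qquad \operatorname{cond}P=\max\{\|Q\|,\|G\|\},$$

with bounded linear operators $Q,G$. For coercive $A$, [23, theorem 5] gives $Q=A^{-1}S^*(SA^{-1}S^*)^{-1}$ and $G=A^{-1}-QSA^{-1}$. The two terms of the maximum play very different roles.

**COROLLARY 9.** *Let $\|A\|\le1$, $\kappa\ge\max\{1,\|Q\|\}$ and $\gamma\ge\max\{1,\|G\|\}$. Suppose $\|x^*\|\le X$ and $\|u^*\|\le2\kappa X$. Then accuracy $\varepsilon X$, with $\varepsilon\le1/2$, is reached in $C\kappa\log(2\gamma)\log(1/\varepsilon)$ steps.*

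*Proof.* Apply lemma 6 with $U=2\kappa X$, $\rho=X/(4\kappa)$ and $\eta=X/(4\gamma)$. This takes $C\kappa\log(2\gamma)$ steps and gives $\|x-x^*\|\le X/2$. Since $SQ=I$, we have $u-u^*=Q^*(A(x-x^*)-p)$, so $\|u-u^*\|\le U/2$. Repeat with centers $x,u$ and halved radii. ∎

## 5. Lower bounds.

In this section algorithms are deterministic, and $E,F$ are separable and infinite-dimensional. Our examples have the form

$$E=E_0\oplus\ell^2,\qquad F=F_0\oplus\ell^2,\qquad S=S_0\oplus I,\qquad b\in F_0. \tag{7}$$

The *principal part* of a vector is its component in $E_0$ or $F_0$. A *copy* of a problem is its image under orthogonal transformations of $E$ and $F$. We use the resisting oracle argument of [15].

**LEMMA 10.** *Given a problem of the form (7) and an algorithm with a bounded number of steps, there is a copy with the following property. In the original coordinates, the principal part of each query, and of the output, is a linear combination of $b$ and of the principal parts of the earlier answers.*

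*Proof.* We build the isometries from the spaces of the algorithm onto $E,F$ during the run, starting with the span of $b$. At each moment they are defined on the span of all vectors seen so far.

If a query has a component orthogonal to this span, map that component into the summand $\ell^2$, orthogonally to all earlier images. Compute the answer in the original problem, extend the isometry so that its range contains the answer, and return the preimage. Treat the output as a last query. At the end, extend both finite-dimensional isometries to orthogonal maps. The property follows by induction. ∎

**LEMMA 11.** *Let $0<\theta\le1/2$, $0<t\le1/3$, and let $K\ge1$ be an integer. There is a convex problem with $b=0$, with domain in the unit ball, and with a solution $(x^*,u^*)$, $\|u^*\|\le1$, such that:*

*(i) for $r\in S(\operatorname{dom}M)$ and every $p$, the set $m(r,p)$ is a single point $x$, and*

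$$\|x-x^*\|\le4t\,\min\Big\{1,\ \frac{2\|r\|}{\theta t}+\frac{2e^{2\theta K}\|p\|}{\theta}\Big\}; \tag{8}$$

*(ii) every algorithm with at most $K-1/\theta$ steps has error at least $t/2$ on some copy.*

*Proof.* Put $a=1-\theta$. Let $E_0=\mathbb R^{K+1}$, with basis $\delta_0,\dots,\delta_K$, let $F_0=\mathbb R^K$, and

$$(S_0x)_j=(x_j-ax_{j+1})/2,\qquad0\le j<K.$$

Then $\|S^*u\|\ge\theta\|u\|/2$, so $S$ is onto and its pseudoinverse satisfies $\|S^+\|\le2/\theta$. The kernel of $S$ is spanned by a unit vector $v$ with $v_j=a^{-j}v_0$ and $v_0\ge a^K\sqrt\theta$. Let

$$f(x)=\frac\mu2\|x\|^2-\frac{\sqrt\theta}2\langle\delta_0,x\rangle+h(\|x\|),\qquad\mu=\frac{\sqrt\theta\,v_0}{2t}\ge\frac{\theta e^{-2\theta K}}{2t}.$$

Here $h$ is convex, vanishes on $[0,2t]$, is finite exactly on $[0,3t)$, and tends to $+\infty$ at $3t$.

Each feasible perturbed problem has a unique minimizer. It has a multiplier, since $S$ is onto and $f$ is continuous on its open domain. Without $h$, the minimizer would be

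$$tv+S^+r+\langle p,v\rangle v/\mu.$$

This is also the minimizer with $h$ if $2\|r\|/\theta+\|p\|/\mu\le t$. Hence $x^*=tv$. Since every point of the domain is within $4t$ of $x^*$, (8) follows.

Direct substitution shows that the multiplier of $x^*$ is

$$u_j^*=-\sqrt\theta\,a^j\Big(1-\sum_{i\le j}v_i^2\Big),$$

so that $\|u^*\|^2\le\theta/(1-a^2)\le1$.

The vector $J_sx$ lies in the span of $x$ and $\delta_0$. The operator $S_0$ does not increase the largest index in the support of a vector, and $S_0^*$ increases it by at most one. On the copy from lemma 10, the principal part of the output after $j$ steps therefore vanishes beyond the index $j$. If $j\le K-1/\theta$, then

$$\sum_{i\le j}v_i^2\le a^{2(K-j)}\le e^{-2},$$

which gives (ii). ∎

We can now show that corollary 5 is sharp.

**THEOREM 12.** *Let $0<\rho\le1/200$ and $0<\eta\le\rho/100$. Suppose that an algorithm returns a point of some $m(r,p)$, with $\|r\|\le\rho$ and $\|p\|\le\eta$, for every convex problem with domain in the unit ball and a multiplier of norm at most $1$. Then it takes at least $c\rho^{-1}\log(\rho/\eta)$ steps in the worst case.*

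*Proof.* Use lemma 11 with $t=1/3$, $\theta=96\rho$ and $K=\lfloor\log(\rho/\eta)/(2\theta)\rfloor$. By (8), the output has error at most $4t(1/16+1/48)<t/2$. So the number of steps exceeds $K-1/\theta\ge\log(\rho/\eta)/(6\theta)$. ∎

Next we show that the square of the logarithm in corollary 8 is necessary. The first example uses the slow decay of the singular values of Cauchy matrices, a phenomenon tied to Zolotarev's problem (see [3]). In both examples $M$ is linear and acts as the identity on the summand $\ell^2$.

**LEMMA 13.** *If $\varepsilon\le\kappa^{-C}$, then accuracy $\varepsilon$ on $\mathcal K(\kappa,1,1)$ requires at least $c\kappa\log^2(1/\varepsilon)$ steps.*

*Proof.* Let $n=\lfloor\log(1/\varepsilon)/50\rfloor\ge\log\kappa$, $K=\lfloor\kappa n^2\rfloor$, $h=1/(\kappa n)$ and $\varphi=\arccos(2/\kappa)$. Let $F_0$ be the real Hilbert space of complex $K\times K$ matrices, with the Frobenius norm divided by $K$. Put $E_0=F_0\times F_0$ and $S_0(x,y)=(x+y)/\sqrt2$. Let $M$ multiply $x_{jl}$ by $a_j$ and $y_{jl}$ by $\bar a_l$, where

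$$a_j=\kappa\, e^{jh+i\varphi},\qquad1\le j\le K.$$

This operator is monotone. Let all entries of $b$ equal $b_0=\kappa^{-2}e^{-n}$. With $p=(p',p'')$, system (1) gives, entry by entry,

$$x=\frac{\sqrt2\,\bar a_l(b_0+r)+p'-p''}{a_j+\bar a_l},\qquad y=\frac{\sqrt2\,a_j(b_0+r)-p'+p''}{a_j+\bar a_l},\qquad u^*=\frac{2a_j\bar a_lb_0}{a_j+\bar a_l}.$$

Since $|a_j+\bar a_l|\ge2(|a_j|+|a_l|)/\kappa$, the problem belongs to $\mathcal K(\kappa,1,1)$.

Take the copy from lemma 10. After resolvent calls with parameters $s_1,\dots,s_k$, each column of each principal matrix is a function of $j$ of the form

$$q(a_j)\Big/\prod_{d=1}^k(1+s_da_j),\qquad q\text{ a polynomial of degree at most }k.$$

Indeed $J_s$ divides $x_{jl}$ by $1+sa_j$, and only rescales the columns of $y$. Hence the output matrix $x$ has rank at most $k+1$.

On the other hand,

$$x^*_{jl}=\frac{b_0e^{-i\varphi}}{\sqrt2}\,e^{-jh/2}\,\Gamma_{jl}\,e^{lh/2},$$

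where

$$\Gamma_{jl}=\frac1{\cosh((j-l)h/2+i\varphi)}=\int_{\mathbb R}e^{i(j-l)h\xi}\,\frac{e^{-2\varphi\xi}}{\cosh\pi\xi}\,d\xi .$$

Since $\pi-2\varphi\le2\pi/\kappa$, the positive weight in this integral is at least $e^{-40n}$ on $[-2\pi/h,0]$. The functions $e^{ijh\xi}$ are orthogonal on that interval, so $\Gamma\ge e^{-40n}I$. The distance in $F_0$ from the matrix $x^*$ to the singular matrices is therefore at least

$$b_0e^{-41n}/(\sqrt2K)>e^{-50n}\ge\varepsilon.$$

Thus $k+1\ge K$. ∎

The preceding operator is not symmetric if $\kappa>2$. For convex problems we need a different argument.

**LEMMA 14.** *If $\varepsilon\le\kappa^{-C}$, then accuracy $\varepsilon$ on the convex problems in $\mathcal K(\kappa,1,1)$ requires at least $c\kappa\log^2(1/\varepsilon)/\log\kappa$ steps.*

*Proof.* Put $W=\kappa^a$, $n=\lfloor c_0\log(1/\varepsilon)\rfloor$ and $k=\lceil\kappa n\rceil$. The absolute constant $a\ge3$ is fixed at the end of the proof. Then $c_0$ is chosen small in terms of $a$, and $C$ so large that $n\ge\log\kappa$.

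*The problem.* Let $t_0,\dots,t_k$ be the extremal points, in order, of the Chebyshev polynomial of degree $k$ for the interval $[\kappa^{-2},1/2]$. Let $\Omega$ be the set of triples $(\xi,\nu,t)$ with

$$\xi>0,\qquad\nu\in\{e,e^2,\dots,e^n\},\qquad t\in\{t_0,\dots,t_k\}.$$

Give $\xi$ the probability density $2/(\pi(1+\xi^2))$, give $\nu,t$ the uniform distributions, and write $\lambda=\xi^2$. Take $F_0=L^2(\Omega)$, $E_0=F_0\times F_0$ and

$$f(x)=\frac12\int_\Omega(\lambda x_1^2+\nu x_2^2),\qquad S_0x=\sqrt{1-t}\,x_1+\sqrt t\,x_2,\qquad b\equiv b_0=\kappa^{-2}e^{-n}.$$

Write $x_1=b_0\sqrt{1-t}\,Y$ and $x_2=b_0\sqrt t\,Z$. The solution is

$$Y^*=\frac\nu{\nu+t(\lambda-\nu)},\qquad Z^*=\frac\lambda{\nu+t(\lambda-\nu)},\qquad u^*=b_0\nu Z^* .$$

We have $0\le Y^*,Z^*\le\kappa^2$ and $(1-t)Y^*+tZ^*=1$. At each point of $\Omega$, the sensitivity to $r$ is thus $((1-t)Y^{*2}+tZ^{*2})^{1/2}\le\kappa$. The sensitivity to $p$ is $(t\lambda+(1-t)\nu)^{-1}\le1$. So the problem is in $\mathcal K(\kappa,1,1)$.

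Suppose that an algorithm reaches accuracy $\varepsilon$ on the copy from lemma 10, using $N\le\kappa n^2$ resolvent calls with parameters $1/\gamma_1,\dots,1/\gamma_N$. (For larger $N$ there is nothing to prove.)

*Form of the output.* Fix $\nu$. Let $D(\lambda)=\prod(\lambda+\gamma_l)$, the product being over the calls made so far. Let $\mathcal R$ consist of the functions $q(\lambda,t)/D(\lambda)$, where $q$ is a polynomial with $\deg_\lambda q\le\deg D$ whose coefficient of $t^j$ is divisible by $(\lambda-\nu)^j$ for all $j$. Define $\mathcal R'\subset\mathcal R$ likewise, with $(\lambda-\nu)^{j+1}$.

By induction, all principal parts in $F_0$ lie in $\mathcal R$, and those in $E_0$ have $Y\in\mathcal R$ and $Z-Y\in\mathcal R'$. Indeed $S_0^*$ produces $Y=Z$, and $S_0x=b_0(Y+t(Z-Y))$. The resolvent $J_s$ replaces $Y$ by $Y/(1+s\lambda)$, and $Z-Y$ by

$$\frac{Z-Y}{1+s\nu}+\frac{s(\lambda-\nu)Y}{(1+s\nu)(1+s\lambda)}.$$

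Let $\ell(g)=k^{-1}\sum''(-1)^jg(t_j)$, where the first and last terms are halved. This functional annihilates polynomials of degree less than $k$, and its coefficients have absolute sum $1$. Applied to the output $Z$, it gives

$$g_\nu(\lambda):=\ell(Z)=\frac{(\lambda-\nu)^kR(\lambda)}{D(\lambda)},$$

where $R$ is a polynomial and the numerator has degree at most $N$.

*A point where $g_\nu$ is not small.* Let $h\in[1/8,1/4]$ be the half-length of $[\kappa^{-2},1/2]$. For $w>0$, the formula for divided differences at the points $t_j$ gives

$$\Big|\ell\Big(\frac1{t+w}\Big)\Big|=\frac1{h\sinh y\,\sinh ky},\qquad\cosh y=1+\frac{\kappa^{-2}+w}h,\quad y>0.$$

For $\lambda\ge W\nu$ we have $Z^*=(1+w)/(t+w)$ with $w=\nu/(\lambda-\nu)\le\kappa^{-2}$. Hence $y\le6/\kappa$ and $|\ell(Z^*)|\ge e^{-12n}$.

In the $L^2$ norm with respect to $\xi$,

$$\|g_\nu-\ell(Z^*)\|\le\varepsilon\kappa\sqrt{n(k+1)}/b_0\le e^{-(a+30)n}$$

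if $c_0$ is small. In particular $\|g_\nu\|\le2\kappa^2$. The set where $W\nu\le\lambda\le eW\nu$ has probability at least $(W\nu)^{-1/2}/10$. So there is $\lambda_\nu\in[W\nu,eW\nu]$ with

$$|g_\nu(\lambda_\nu)|\ge e^{-13n}. \tag{9}$$

*An upper bound at the same point.* The rational function

$$\Psi(z)=\frac{(z^2-\nu)^kR(z^2)}{(z+i)\prod_l(z+i\sqrt{\gamma_l})^2}$$

vanishes at infinity, has its poles in the lower half-plane, and satisfies $\int_{\mathbb R}|\Psi|^2=\pi\|g_\nu\|^2$. By Cauchy's formula, $|\Psi(z)|\le\|g_\nu\|/(2\sqrt{\operatorname{Im}z})$ in the upper half-plane. Therefore the mean of $|(\lambda-\nu)^kR(\lambda)|$ on a complex circle $|\lambda|=\varrho$ is at most

$$B(\varrho)=2\kappa^2(\varrho^{1/4}+\varrho^{-1/4})\prod_l(\sqrt\varrho+\sqrt{\gamma_l})^2 .$$

Take $\varrho_\pm=W^{\pm2}\lambda_\nu$. We have $|\lambda-\nu|\ge\nu/2$ on the smaller circle, and $|\lambda-\nu|\ge\varrho_+/2$ on the larger one. Bound each coefficient of $R$ by the geometric mean of the two Cauchy estimates. Since $\varrho_-\varrho_+=\lambda_\nu^2$, this gives

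$$|g_\nu(\lambda_\nu)|^2\le(N+1)^2\Big(\frac{4\lambda_\nu^2}{\nu\varrho_+}\Big)^k\,\frac{B(\varrho_-)B(\varrho_+)}{D(\lambda_\nu)^2}. \tag{10}$$

Here $4\lambda_\nu^2/(\nu\varrho_+)\le4e/W$, the product of the two factors $\varrho_\pm^{1/4}+\varrho_\pm^{-1/4}$ is at most $4We^n$, and

$$\frac{(\sqrt{\varrho_-}+\sqrt{\gamma_l})(\sqrt{\varrho_+}+\sqrt{\gamma_l})}{\lambda_\nu+\gamma_l}\le1+2We^{-|\log(\lambda_\nu/\gamma_l)|/2}.$$

Denote the logarithm of the right side by $\chi_{\nu l}$. From (9) and (10),

$$k\log\frac W{4e}\le\log W+C_1n+2\sum_l\chi_{\nu l},$$

with $C_1$ absolute and independent of $a,c_0$. Since $k\ge2n\ge2$, we can fix $a$ so large that

$$k\log W\le8\sum_l\chi_{\nu l}.$$

The $n$ numbers $\log\lambda_\nu$ lie in consecutive unit intervals, so $\sum_\nu\chi_{\nu l}\le C\log^2W$ for each $l$. Summing over $\nu$ gives $nk\le CN\log W$, that is, $N\ge c\kappa n^2/\log\kappa$. ∎

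Let $\mathcal C(\varepsilon)$ be the least number of steps in which a deterministic algorithm finds a point within distance $\varepsilon$ of $m(0,0)$ for every problem in $\mathcal K(\kappa,\alpha,\beta)$. Let $\mathcal C_0(\varepsilon)$ be the same number for the convex problems in the class.

**THEOREM 15.** *There are positive constants $c',C'$, depending only on $\alpha,\beta$, such that the following holds when $\varepsilon$ is sufficiently small in terms of $\kappa,\alpha,\beta$.*

*(a) If $\alpha<1$ and $1/\beta>1/\alpha-1$ (in particular if $\beta\le\alpha<1$), then*

$$c'\kappa^{1/\alpha}\varepsilon^{1-1/\alpha}\log\frac1\varepsilon\le\mathcal C_0(\varepsilon)\le\mathcal C(\varepsilon)\le C'\kappa^{1/\alpha}\varepsilon^{1-1/\alpha}\log\frac1\varepsilon .$$

*(b) If $\alpha=1$, then*

$$c'\kappa\log^2\frac1\varepsilon\le\mathcal C(\varepsilon)\le C'\kappa\log^2\frac1\varepsilon,\qquad\mathcal C_0(\varepsilon)\ge c'\frac\kappa{\log\kappa}\log^2\frac1\varepsilon .$$

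*Proof.* The upper bounds come from corollary 8. The lower bounds in (b) follow from lemmas 13 and 14, since $\mathcal K(\kappa,1,1)\subset\mathcal K(\kappa,1,\beta)$.

For (a), use lemma 11 with

$$t=3\varepsilon,\qquad\theta=\frac2t\Big(\frac{4t}\kappa\Big)^{1/\alpha},\qquad K=\Big\lfloor\frac1{2\theta}\log\frac\theta{2(4t)^{1/\beta}}\Big\rfloor .$$

Since $\min\{1,y+y'\}\le y^\alpha+y'^\beta$ for $y,y'\ge0$, (8) shows that the problem is in $\mathcal K(\kappa,\alpha,\beta)$. As $\varepsilon\to0$ we have $\theta\to0$, and the logarithm in $K$ is asymptotic to $(1+1/\beta-1/\alpha)\log(1/\varepsilon)$. More than $K-1/\theta$ steps are needed, which is the stated bound. ∎

We do not know whether the factor $\log\kappa$ in (b) can be removed for convex problems.

## 6. The finite-dimensional setting.

Let $E,F$ be Euclidean spaces, and let $f$ be proper, convex, lower semicontinuous and semialgebraic. This covers linear, quadratic, second-order cone and semidefinite programs. For such problems the order of the bound in theorem 7 can be read off from perturbations of the constraint alone.

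**THEOREM 16.** *Suppose that $b$ is interior to $S(\operatorname{dom}f)$ and that the minimizer $x^*$ is unique. Let $\kappa>0$ and a rational $\alpha\in(0,1]$ satisfy*

$$\|x-x^*\|\le\kappa\|r\|^\alpha\quad\text{for all small }r\text{ and all }x\in m(r,0). \tag{11}$$

*Then the method of theorem 7, with suitable $\rho_j,\eta_j$, reaches accuracy $\varepsilon$ in $O(\varepsilon^{1-1/\alpha}\log(1/\varepsilon))$ steps if $\alpha<1$, and in $O(\log^2(1/\varepsilon))$ steps if $\alpha=1$. The constants depend on the problem. Moreover (11) holds for some $\kappa,\alpha$.*

*Proof.* Let $V(r,p)$ be the optimal value of the perturbed problem. Since the minimizer is unique, $V(0,p)$ is finite for small $p$ [19, theorem 27.1]. The convex function $V(\cdot,p)$ is less than $+\infty$ on a fixed neighborhood of $0$, hence finite there. Being also concave in $p$, $V$ is continuous near $(0,0)$ [19, theorem 35.1].

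For a small $\delta>0$, for $\|r\|,\|p\|\le\delta$, and for $x\ne0$ with $Sx=b+r$,

$$f(x)-\langle p,x\rangle\ge V\big(r,\ p+\delta x/\|x\|\big)+\delta\|x\| .$$

Thus minimizers exist and are uniformly bounded. They have multipliers, namely the subgradients of $V(\cdot,p)$ at $r$. By continuity of $V$ and lower semicontinuity of $f$, the semialgebraic set

$$\Sigma=\{(x,r,p):\ x\in m(r,p),\ \|r\|\le\delta,\ \|p\|\le\delta\}$$

is compact.

We use the Łojasiewicz inequality [4, corollary 2.6.7]: if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le\gamma|g_2|^\beta$ for some $\gamma>0$ and some rational $\beta\in(0,1]$.

With $g_1=\|x-x^*\|$ and $g_2=\|r\|+\|p\|$, this proves the last assertion. Now let $\kappa,\alpha$ be any pair satisfying (11), and reduce $\delta$ if necessary. With $g_1=(\|x-x^*\|-\kappa\|r\|^\alpha)^+$ and $g_2=\|p\|$ we get

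$$\|x-x^*\|\le\kappa\|r\|^\alpha+\gamma\|p\|^\beta\quad\text{on }\Sigma .$$

So $P$ has moduli equal to $\kappa t^\alpha$ and $\gamma t^\beta$ on $[0,\delta]$. The sum (6) is estimated as in corollary 8. ∎

## REFERENCES

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, *Practical large-scale linear programming using primal-dual hybrid gradient*, Adv. Neural Inf. Process. Syst., 34 (2021), pp. 20243–20257.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] A. Chambolle and C. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl., 166 (2015), pp. 968–982.

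[6] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[7] R. Cole, C. Hertrich, Y. Tao and L. A. Végh, *A first order method for linear programming parameterized by circuit imbalance*, arXiv:2311.01959.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.

[9] A. V. Goldberg and R. E. Tarjan, *Finding minimum-cost circulations by successive approximation*, Math. Oper. Res., 15 (1990), pp. 430–466.

[10] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

[11] O. Hinder, *Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs*, arXiv:2309.03988.

[12] G. Li and B. S. Mordukhovich, *Hölder metric subregularity with applications to proximal point method*, SIAM J. Optim., 22 (2012), pp. 1655–1684.

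[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[14] Y. Malitsky, *The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems*, arXiv:1706.02602.

[15] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[16] Yu. Nesterov, *How to make the gradients small*, Optima, 88 (2012), pp. 10–11.

[17] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), pp. 1–35.

[18] J. Renegar, *Incorporating condition measures into the complexity theory of linear programming*, SIAM J. Optim., 5 (1995), pp. 506–524.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

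[21] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, AISTATS 2022, arXiv:2102.11079.

[22] Z. Xiong and R. M. Freund, *Level-set geometry and the theoretical performance of PDHG for conic linear optimization*, arXiv:2609.19097.

[23] T. Zolezzi, *Condition number theorems in linear-quadratic optimization*, Department of Mathematics, University of Genova.
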